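# A trade-off between variables and samples that limits single-loop multilevel optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In multilevel optimization, each of $K$ nested problems is solved in anticipation of those below it. For $K=2$, Dagréou, Ablin, Vaiter and Moreau use one auxiliary vector to turn the optimality conditions into averages over samples, so that SGD and SAGA apply. We determine how far this idea extends in depth. Consider any smooth system of $k$ equations in $k$ unknowns that has an unbiased estimator from $b$ independent samples and encodes the solution as a nondegenerate zero. We prove that $\log_2(8k)\log_2(2b)\ge K/4$, even when all levels are scalar and strongly convex. Conversely, for levels of dimension at most $p$ and every $q\le K$, we construct such a system with $b=16^q$ and $k\le 4qp^2\,16^{\lceil K/q\rceil}$. For $p$ polynomial in $K$, the smallest product $kb$ is therefore $2^{\Theta(\sqrt K)}$. The doubling of variables at each level can be avoided, but no extension of polynomial size exists. For equations that are linear in the samples, we find the exact minimal number of variables.

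## 1 Introduction

Nested problems arise when one learning procedure is tuned through another, for instance when hyperparameters are selected for a model trained against an adversary [19]. Let $G_1,\dots,G_K$ be functions of the variables $x_l\in\mathbb R^{p_l}$, $l\in[K]$. The levels are eliminated from the bottom. We set $h_{i,K}=G_i$ and, for $l=K,\dots,2$ and $i<l$,
$$
x_l^*(x_{<l})=\arg\min_{x_l}h_{l,l}(x_{<l},x_l),\qquad h_{i,l-1}(x_{<l})=h_{i,l}\big(x_{<l},x_l^*(x_{<l})\big). \tag{1}
$$
The goal is a stationary point of the *value function* $h=h_{1,1}$. Each $G_l$ is an average over samples. The gradient $\nabla h$ is not, so replacing the objectives by samples creates a bias.

For $K=2$, write $(x,z,F,G)$ for $(x_1,x_2,G_1,G_2)$. The framework of Dagréou et al. [6] removes the bias by moving $z$, $x$ and a new vector $v$ together along
$$
D_z=\nabla_zG,\qquad D_v=\nabla^2_{zz}G\,v+\nabla_zF,\qquad D_x=\nabla^2_{xz}G\,v+\nabla_xF. \tag{2}
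$$
The zeros of (2) correspond to the stationary points of $h$, and one sample gives an unbiased estimate of (2). Their algorithms SOBA and SABA rest on these two properties.

Applied recursively, this construction doubles the number of variables at each level. There is also a second way to remove a bias, since a product of $b$ averages has an unbiased estimator from $b$ independent samples. We ask which combinations of variables and samples preserve the two properties at depth $K$, when the directions may be designed freely.

**Contributions.** We prove a **lower bound for all smooth schemes with a correct nondegenerate zero**: $k$ variables and $b$ samples must satisfy $\log_2(8k)\log_2(2b)\ge K/4$ (Theorem 3.7). The scheme may use derivatives of any order and process its samples nonlinearly. We then construct a **block scheme that attains this trade-off**, up to constants in the exponent and a polynomial factor in $k$ (Theorem 3.8). It needs only $p^2\,2^{O(\sqrt K)}$ variables and $2^{O(\sqrt K)}$ samples. Finally, we show that **linear schemes need exactly $\sum_l2^{l-1}p_l$ variables**, and that fewer variables force an error floor (Theorem 3.6).

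**Related work.** The auxiliary vector in (2) also appears in [2, 15]. Later work improved the rates of [6] and weakened its assumptions [4, 5, 7, 22]. Lower bounds such as [7, 16] count oracle calls for $K=2$ and do not constrain the number of variables. For more levels, Sato et al. [19] unroll the lower solvers, Pan [17] uses penalties, and Wang and Ma [21] treat chains in which each response depends only on the previous one. We know of no earlier trade-off between variables and samples for (1).

The closest model comes from property elicitation. Frongillo and Kash [8] bound the number of expectation equations that identify a statistic through the codimension of flats in its level sets. Theorem 3.6 uses this principle. Casalaina-Martin et al. [3] introduced the frontier between dimension and number of observations, and noted that $b$ observations give equations of degree $b$. Their algebraic lower bounds concern a single equation, whereas we need systems of any size.

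Our hard instance uses repeated squaring in the spirit of Savitch's theorem [20]. Lemma 3.5(i) adapts a singular-locus argument from algebraic complexity and commutative algebra [1, 14], and Lemma 3.5(ii) uses polar classes [18]. Computing derivatives with nilpotent variables is classical [11, 13].

**Notation.** We write $[K]=\{1,\dots,K\}$, $p=\max_lp_l$ and $x_{<l}=(x_1,\dots,x_{l-1})$. The gradient in $x_l$ is $\nabla_l$. A zero of a map is *nondegenerate* if the Jacobian is invertible there. Smooth means $C^\infty$.

## 2 Proposed framework

A *dataset* gives each level $l$ a finitely supported probability distribution on smooth functions, with mean $G_l$. Empirical means are the case of rational weights. A *sample* $\xi$ consists of one independent draw for each level.

**Definition 2.1.** A *$(k,b)$-scheme* is a map $D(\theta;\xi_1,\dots,\xi_b)\in\mathbb R^k$, defined for $\theta\in\mathbb R^k$, together with a readout $\pi:\mathbb R^k\to\mathbb R^{p_1}$. Both may depend on $K$ and the dimensions, but not on the dataset. The *directions* of the scheme are
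$$\bar D(\theta)=\mathbb E\,D(\theta;\xi_1,\dots,\xi_b),$$
where the samples are independent. The scheme is *linear* if $b=1$ and $D$ is affine in the sampled functions.

As in [6], a scheme is run by iterating $\theta^{t+1}=\theta^t-\Gamma^tD^t$. Here $\Gamma^t$ is a matrix of step sizes and $D^t$ is any unbiased estimator of $\bar D(\theta^t)$. SGD, SAGA and SVRG use different estimators of the same $\bar D$, and our results concern $\bar D$ itself.

### 2.1 First example: the linear scheme

The recursion of (2) has a closed form. Let
$$A_l=\mathbb R[\varepsilon_2,\dots,\varepsilon_l]/(\varepsilon_2^2,\dots,\varepsilon_l^2),\qquad A_0=A_1=\mathbb R.$$
For $l\ge1$, this algebra has dimension $2^{l-1}$. The *real part* of an element is its constant term. A smooth function is evaluated at a point with entries in $A_K$ by Taylor's formula around the real part, which is a finite sum. For $Y\in A_K$, we write $[\varepsilon_{l+1}\cdots\varepsilon_K]Y\in A_l$ for the coefficient of $\varepsilon_{l+1}\cdots\varepsilon_K$.

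The variables are $X_l\in A_l^{p_l}$, the readout is $X_1$, and the directions are
$$
E_l(X)=[\varepsilon_{l+1}\cdots\varepsilon_K]\,\nabla_l\mathcal G(X),\qquad \mathcal G=\sum_{i=1}^K\varepsilon_{i+1}\cdots\varepsilon_K\,G_i. \tag{3}
$$
This is a linear scheme with
$$\kappa=p_1+2p_2+4p_3+\dots+2^{K-1}p_K$$
real variables. For $K=2$ and $X_2=z+\varepsilon_2v$, we get $E_2=D_z+\varepsilon_2D_v$ and $E_1=D_x$.

**Proposition 2.2.** *Suppose that $h_{l,l}$ is strongly convex in $x_l$ for all $l\ge2$. Then $X\mapsto X_1$ is a bijection from the zeros of $E$ to the stationary points of $h$. A zero is nondegenerate if and only if $\nabla^2h(X_1)$ is invertible.*

### 2.2 Trading variables for samples with the block scheme

Fix $q\in[K]$ and split the levels into $q$ consecutive nonempty blocks of size at most $r=\lceil K/q\rceil$. Seen from block $a$, the variable $\varepsilon_i$ of a level $i$ in block $c$ has weight
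$$\nu_a(\varepsilon_i)=2^{a-1-c}/r. \tag{4}$$
The weight of a monomial is the sum of the weights of its factors. A monomial in the $\varepsilon_i$ of the blocks above $a$ is *light* if its weight is less than $1$, and *heavy* otherwise.

For each block, the block scheme stores only the light coefficients of its unknowns and of its inverse Jacobian. The heavy coefficients are reconstructed as polynomials in the derivatives of the $G_l$, and these polynomials are estimated with independent samples. Because distant levels have large weights, there are at most $4^r$ light monomials. The degree of the reconstruction grows by a constant factor per block. Appendix A.7 gives the full definition.

## 3 Theoretical analysis

We first state what is required of a scheme, then give three lemmas and the main results. All proofs are in Appendix A.

### 3.1 Background and assumptions

We only consider datasets that satisfy the following condition.

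**Assumption 3.1.** For $l=K,\dots,2$ and every $x_{<l}$, the function $h_{l,l}(x_{<l},\cdot)$ is strongly convex.

**Definition 3.2.** Let $D$ be $C^1$ in $\theta$.

- The scheme is *exact* if, on every dataset, each zero of $\bar D$ reads out a stationary point of $h$, and each stationary point with invertible Hessian is read out from a nondegenerate zero.
- The scheme is *locally exact* if, on every dataset with strongly convex $h$, the map $\bar D$ has a nondegenerate zero that reads out a stationary point and keeps doing so when it is continued under small changes of the weights.

Exact schemes are locally exact. Our upper bounds give exact schemes, and our main lower bound assumes only local exactness.

Local exactness is what local linear convergence to the right answer requires. Call a zero *attracting* if the Jacobian of $\theta\mapsto\theta-\Gamma\bar D(\theta)$ has spectral radius less than $1$ there. This property implies nondegeneracy and persists under small changes of the weights. Hence a scheme is locally exact if it has attracting zeros and these read out stationary points.

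Some regularity is needed for any lower bound with $b\ge2$. If $\gamma:\mathbb R\to\mathbb R^\kappa$ is a space-filling curve, the single direction $\|E(\gamma(\theta))\|^2$ has the right zeros and an unbiased estimator from two samples.

### 3.2 Fundamental lemmas

The first lemma turns a scheme into a system of polynomial equations.

**Lemma 3.3.** *Consider problems indexed by $\omega$ in an open set $\Omega\subset\mathbb R^n$, which satisfy Assumption 3.1 and have strongly convex value functions with minimizers $x^*(\omega)$. Suppose that one objective is affine in $\omega$ and that the others do not depend on $\omega$. If a locally exact $(k,b)$-scheme exists, then there are $\omega^0\in\Omega$ and real polynomials $f_1,\dots,f_\rho$ such that:*

1. *$\rho\le k$, and each $f_i$ has degree at most $b$;*
2. *the $f_i$ vanish at $\omega^0$ and have independent gradients there;*
3. *$x^*$ is constant on their common zero set near $\omega^0$.*

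The second lemma shows that a hierarchy of depth about $2rq$ can compute a polynomial with $2^{r-1}$ variables and degree $2^q$.

**Lemma 3.4.** *Let $r,q\ge1$, $K\ge2rq+1$, $n=2^{r-1}$ and $e=2^q$. For any dimensions $p_l\ge1$, there is a family as in Lemma 3.3, with $\Omega=(1,2)^n$, in which the first coordinate of $x^*(\omega)$ is a fixed positive multiple of*
$$T(\omega)=\omega_1^e+\dots+\omega_n^e.$$

In this construction, two levels compute one partial derivative exactly. A square followed by $r$ derivatives squares $2^{r-1}$ numbers at once, without cross terms. The third lemma shows that the level sets of $T$ contain no variety defined by few equations of low degree.

**Lemma 3.5.** *Let $e\ge2$ and $\omega^0\in(0,\infty)^n$. Let $f_1,\dots,f_\rho$ be real polynomials of degree at most $b$ that vanish at $\omega^0$ with independent gradients. Suppose that $T$ is constant on their common zero set near $\omega^0$.*

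*(i) If $e>b$, then $n\le2\rho b$.*

*(ii) If $e>2\rho b$, then $n<2\rho$.*

Part (i) will handle schemes with few samples, and part (ii) schemes with few variables. The hypothesis is local: the other components of $\{f_1=\dots=f_\rho=0\}$ are arbitrary.

### 3.3 Analysis of linear schemes

Among linear schemes, (3) is minimal. This result needs no regularity in $\theta$ and also covers approximate schemes.

**Theorem 3.6 (Linear schemes).** *Fix $p_1,\dots,p_K$. There are $c>0$ and a family of problems indexed by a closed ball of $\mathbb R^\kappa$, satisfying Assumption 3.1 and $\frac12I\preceq\nabla^2h\preceq2I$, with the following property. For every linear scheme with $k<\kappa$, some problem of the family either gives $\bar D$ no zero, or gives it a zero $\theta$ with $\|\nabla h(\pi(\theta))\|\ge c$.*

Neither $c$ nor the family depends on the scheme. Tuning a penalty or a finite-difference step therefore cannot remove this error. For $K=2$, the threshold $\kappa$ is the number of variables of SOBA and SABA.

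### 3.4 The optimal trade-off

We now allow minibatches and arbitrary processing of the samples.

**Theorem 3.7 (Lower bound).** *For any dimensions $p_l\ge1$, every locally exact $(k,b)$-scheme for $K$ levels satisfies*
$$\log_2(8k)\,\log_2(2b)\ge\frac K4\qquad\text{and}\qquad kb\ge2^{\sqrt K-4}.$$

The proof divides the available depth between the number of variables of $T$ and its degree, according to which of $k$ and $b$ is smaller.

**Theorem 3.8 (Upper bound).** *For every $q\in[K]$, the block scheme is exact and smooth in $\theta$, with*
$$b=16^q\qquad\text{and}\qquad k\le4q\,p^2\,16^{\lceil K/q\rceil}.$$

Requiring an attracting zero costs at most a factor $2$ in $b$. Indeed, the gradient of $\frac12\|\bar D\|^2$ has an unbiased estimator from two independent batches, and its Jacobian at a nondegenerate zero of $\bar D$ is positive definite. It thus defines a locally exact scheme whose zero is attracting for small step sizes.

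**Corollary 3.9.** *Let $p$ be bounded by a fixed polynomial in $K$. As $K\to\infty$, the following holds for both exact and locally exact schemes.*

| Constraint | Smallest possible cost |
|---|---|
| $b$ constant | $k=2^{\Theta(K)}$ |
| $b\le K$ | $k=2^{\Theta(K/\log K)}$ |
| none | $kb=2^{\Theta(\sqrt K)}$ |
| $k\le64p^2K^5$ | $b=2^{\Theta(K/\log K)}$ |

The lower bounds follow from Theorem 3.7. The first upper bound is (3). The others follow from Theorem 3.8 with $q=\lfloor\log_{16}K\rfloor$, $q=\lceil\sqrt K\rceil$ and $q=\lceil K/\log_2K\rceil$.

## 4 Conclusion

Auxiliary variables and independent samples both remove the bias of nested problems, and the depth they can handle together is of order $\log k\cdot\log b$. The framework of [6] therefore extends to $K$ levels with a subexponential number of variables and samples, but not with a polynomial number.

These results concern fixed directions that encode the solution as a zero. They do not cover growing batches or inner loops, and for nonlinear schemes they do not cover approximate zeros. The upper bound counts variables and samples rather than arithmetic, and we claim no global convergence rate for it. The sharp constant in the trade-off remains open.

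## References

[1] T. Ananyan and M. Hochster. Small subalgebras of polynomial rings and Stillman's conjecture. *J. Amer. Math. Soc.*, 2020.

[2] M. Arbel and J. Mairal. Amortized implicit differentiation for stochastic bilevel optimization. *ICLR*, 2022.

[3] S. Casalaina-Martin, R. Frongillo, T. Morgan and B. Waggoner. Multi-observation elicitation. *COLT*, 2017.

[4] X. Chen, T. Xiao and K. Balasubramanian. Optimal algorithms for stochastic bilevel optimization under relaxed smoothness conditions. arXiv:2306.12067.

[5] T. Chu, D. Xu, W. Yao and J. Zhang. SPABA: a single-loop and probabilistic stochastic bilevel algorithm achieving optimal sample complexity. *ICML*, 2024.

[6] M. Dagréou, P. Ablin, S. Vaiter and T. Moreau. A framework for bilevel optimization that enables stochastic and global variance reduction algorithms. *NeurIPS*, 2022.

[7] M. Dagréou, T. Moreau, S. Vaiter and P. Ablin. A lower bound and a near-optimal algorithm for bilevel empirical risk minimization. *AISTATS*, 2024.

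[8] R. Frongillo and I. Kash. Elicitation complexity of statistical properties. *Biometrika*, 2021.

[9] W. Fulton. *Intersection Theory*, 2nd edition. Springer, 1998.

[10] W. Fulton and R. Lazarsfeld. Positive polynomials for ample vector bundles. *Ann. of Math.*, 1983.

[11] A. Griewank and A. Walther. *Evaluating Derivatives*, 2nd edition. SIAM, 2008.

[12] S. Kleiman. The transversality of a general translate. *Compositio Math.*, 1974.

[13] I. Kolář, P. Michor and J. Slovák. *Natural Operations in Differential Geometry*. Springer, 1993.

[14] M. Kumar. A quadratic lower bound for homogeneous algebraic branching programs. *Computational Complexity*, 2019.

[15] J. Li, B. Gu and H. Huang. A fully single loop algorithm for bilevel optimization without Hessian inverse. *AAAI*, 2022.

[16] L. Pan and J. Yang. Optimal stochastic bilevel optimization with first-order oracles. arXiv:2610.01843.

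[17] Z. Pan. PSK: a matrix-free single-loop method for K-level physics-based control. arXiv:2611.19660.

[18] R. Piene. Polar classes of singular varieties. *Ann. Sci. École Norm. Sup.*, 1978.

[19] R. Sato, M. Tanaka and A. Takeda. A gradient method for multilevel optimization. *NeurIPS*, 2021.

[20] W. Savitch. Relationships between nondeterministic and deterministic tape complexities. *J. Comput. System Sci.*, 1970.

[21] X. Wang and S. Ma. Fully first-order optimization for implicit multilevel compositions via recursive perturbations. arXiv:2610.25670.

[22] J. Ying, G. Wu and Y. Liao. Surrogate tracking for single-loop Hessian-free bilevel optimization: sharp $\kappa^4$ scaling and tight step sizes. arXiv:2612.27908.

## A Proofs

### A.1 Proof of Proposition 2.2

We prove a stronger statement, which is used again in A.7. Expanding in $\varepsilon_{\ell+1},\dots,\varepsilon_K$ turns $X_{>\ell}$ and $E_{>\ell}$ into vectors over $A_\ell$. The differential of $E_{>\ell}$ in $X_{>\ell}$ is $A_\ell$-linear.

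**Lemma A.1.** *Let $\ell\ge1$, let $I$ be a proper ideal of $A_\ell$, and fix $X_{\le\ell}$. Modulo $I$, the system $E_{>\ell}=0$ has exactly one solution $X_{>\ell}$, and its Jacobian there is invertible over $A_\ell/I$.*

*Proof.* We work modulo $I$. This reduction commutes with Taylor evaluation and with extracting coefficients in $\varepsilon_{\ell+1},\dots,\varepsilon_K$. Put
$$\mathcal G_l=\sum_{i\le l}\varepsilon_{i+1}\cdots\varepsilon_l\,h_{i,l}.$$
We show by downward induction on $l\ge\ell$ that, for every $X_{\le l}$, the system $E_{>l}=0$ has a unique solution, that its Jacobian there is invertible, and that at this solution
$$E_j=[\varepsilon_{j+1}\cdots\varepsilon_l]\,\nabla_j\mathcal G_l(X_{\le l})\qquad(\ell\le j\le l). \tag{5}$$

For $l=K$ this is (3). Assume it for some $l>\ell$. Write $\mathcal G_l=h_{l,l}+\varepsilon_l\mathcal F$ and $X_l=Z+\varepsilon_lV$, where $\mathcal F$, $Z$ and $V$ do not involve $\varepsilon_l$. By (5), the equation $E_l=0$ reads
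$$\nabla_lh_{l,l}=0,\qquad\nabla^2_{ll}h_{l,l}\,V+\nabla_l\mathcal F=0,$$
with all functions evaluated at $(X_{<l},Z)$.

Strong convexity determines the real part of $Z$. Since the Hessian is invertible, the other coefficients of $Z$ are determined one degree at a time. Hence $Z=x_l^*(X_{<l})$, and the second equation determines $V$.

The differential of the reduced equation $E_l=\nabla_l\mathcal G_l$ in $X_l$ is $\nabla^2_{ll}\mathcal G_l$. It is invertible because its real part is. It is also the Schur complement of the Jacobian of $E_{>l}$ in that of $E_{\ge l}$, so the latter is invertible.

Finally, $\mathcal G_{l-1}=\mathcal F(\cdot,x_l^*(\cdot))$. Implicit differentiation gives, for $j<l$,
$$[\varepsilon_l]\nabla_j\mathcal G_l(X_{\le l})=\nabla^2_{jl}h_{l,l}\,V+\nabla_j\mathcal F=\nabla_j\mathcal G_{l-1}(X_{<l}).$$
This proves (5) for $l-1$. ∎

Take $\ell=1$ and $I=0$. Once $X_{>1}$ is eliminated, (5) gives $E_1=\nabla h(X_1)$, and the last Schur complement is $\nabla^2h(X_1)$. This proves Proposition 2.2. ∎

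### A.2 Proof of Lemma 3.3

Choose an $n$-dimensional simplex in $\Omega$. At the level that depends on $\omega$, take as samples the objectives at the $n+1$ vertices, weighted by the barycentric coordinates of $\omega$. Give every other level a single sample. This dataset represents the problem with parameter $\omega$. Its directions $\bar D(\theta;\omega)$ are polynomials of degree at most $b$ in $\omega$, with $C^1$ coefficients in $\theta$.

Apply local exactness at an interior point of the simplex. The implicit function theorem gives, on an open set, a $C^1$ branch $\theta(\omega)$ of nondegenerate zeros with $\pi(\theta(\omega))=x^*(\omega)$. Choose $\omega^0$ in this set where the rank $\rho\le k$ of $\mathrm d\theta$ is largest, and put $\theta^0=\theta(\omega^0)$. The rank is constant near $\omega^0$. The fiber $\{\omega:\theta(\omega)=\theta^0\}$ is therefore locally a manifold of codimension $\rho$, and $x^*$ is constant on it.

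Since $\mathrm d\theta=-(\partial_\theta\bar D)^{-1}\partial_\omega\bar D$, some $\rho$ components $f_1,\dots,f_\rho$ of $\bar D(\theta^0;\cdot)$ have independent gradients at $\omega^0$. Near $\omega^0$, their zero set is a manifold of codimension $\rho$ that contains the fiber. The two manifolds thus coincide near $\omega^0$. ∎

### A.3 Proof of Lemma 3.4

Put $M=rq$. It suffices to treat $K=2M+1$ scalar levels. Extra coordinates, and extra levels placed at the bottom, receive decoupled objectives $\frac12\|\cdot\|^2$. From top to bottom, name the variables
$$u_1,\ y_1,\ u_2,\ y_2,\ \dots,\ u_M,\ y_M,\ u_{M+1}.$$

**The objectives.** Index the $n=2^{r-1}$ coordinates of $\omega$ by the sets $S\subset[r]$ that contain $1$. For $a\in[q]$ and $R\subset[r]$, write $y^{a,R}=\prod_{j\in R}y_{(a-1)r+j}$. Define the polynomials
$$m_S^0=1,\qquad m_S^a=m_S^{a-1}\,y^{a,S}+y^{a,[r]\setminus S}.$$
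Let $\chi$ be smooth, compactly supported and equal to $1$ on $[-1,1]$, and set $\chi_i=\chi(y_1)\cdots\chi(y_i)$. Let $\varphi_i(u)=u^2/2$ if $r$ divides $i$, and $\varphi_i(u)=u$ otherwise. With positive constants $c_i$ to be chosen, the objectives are
$$
\begin{aligned}
\text{level of }u_i\ (i\le M):\quad&\tfrac12y_i^2,\\
\text{level of }y_i:\quad&\tfrac12y_i^2+u_iy_i-c_i\,\chi_i\,\chi(u_{i+1})\,\varphi_i(u_{i+1}/c_{i+1}),\\
\text{level of }u_{M+1}:\quad&\tfrac12u_{M+1}^2-c_{M+1}\,\chi_M\,\chi(u_{M+1})\,u_{M+1}\sum_Sm_S^q\,\omega_S.
\end{aligned}
$$
Only the last one depends on $\omega$, and it is affine in $\omega$. All their derivatives of order at least two are bounded.

**Two levels compute a derivative.** We choose $c_{M+1},\dots,c_1$ in this order, uniformly for $\omega\in[1,2]^n$. We show that the reduced objectives are strongly convex and that
$$u_i^*=c_iU_i(y_1,\dots,y_{i-1};\omega)\in[-1,1]$$
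for smooth functions $U_i$.

For small $c_{M+1}$, the last objective is strongly convex and the claim holds with $U_{M+1}=\chi_M\sum_Sm_S^q\omega_S$. Assume the claim for $i+1$. The reduced objective of $y_i$ is then
$$\tfrac12y_i^2+u_iy_i-c_i\psi,\qquad\psi=\chi_i\,\varphi_i(U_{i+1}).$$
The function $\psi$ is smooth and compactly supported in $(y_1,\dots,y_i)$. For small $c_i$, this objective is therefore strongly convex, and $u_i\mapsto y_i^*$ is the inverse of $y_i\mapsto-y_i+c_i\partial_{y_i}\psi$.

This inverse equals $-u_i$ outside a fixed compact set. It tends to $-u_i$ in $C^2$ as $c_i\to0$, uniformly in the other arguments. Hence the reduced objective $\frac12(y_i^*)^2$ of $u_i$ is strongly convex for small $c_i$. It is minimized where $y_i^*=0$, that is, at $u_i^*=c_iU_i$ with
$$U_i=\chi_{i-1}\,\partial_{y_i}\big[\varphi_i(U_{i+1})\big]\Big|_{y_i=0}. \tag{6}$$
Decreasing $c_i$ ensures $|u_i^*|\le1$. For $i=1$, this argument shows that $h$ is strongly convex with minimizer $c_1U_1(\omega)$.

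**Repeated squaring.** Near $y=0$ all cutoffs equal $1$. We claim that, there,
$$U_{ar+1}=\sum_Sm_S^a\,\omega_S^{2^{q-a}}\qquad(a=q,\dots,0).$$
This holds for $a=q$. If it holds for some $a\ge1$, then $U_{ar+1}=\sum_{R\subset[r]}C_R\,y^{a,R}$, where for $S\ni1$
$$C_S=m_S^{a-1}\omega_S^{2^{q-a}},\qquad C_{[r]\setminus S}=\omega_S^{2^{q-a}}.$$
By (6), $U_{(a-1)r+1}$ is the coefficient of $y^{a,[r]}$ in $\frac12U_{ar+1}^2$. This coefficient is $\sum_{S\ni1}C_SC_{[r]\setminus S}$, which proves the claim for $a-1$. For $a=0$ we obtain $U_1=T$. ∎

### A.4 Proof of Lemma 3.5

We have $\rho\ge1$ because $\nabla T(\omega^0)\ne0$. Put $\tau=T(\omega^0)>0$. The $f_i$ are part of a system of analytic coordinates at $\omega^0$, so
$$T-\tau=\sum_{i=1}^\rho g_if_i \tag{7}$$
for some analytic functions $g_i$. This identity extends to a complex neighborhood of $\omega^0$.

**Part (i).** Let $f_{i,s}$ and $g_{i,s}$ be the homogeneous parts of degree $s$ in $u=\omega-\omega^0$. The part of degree $b+1$ of (7) is
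$$\binom e{b+1}\sum_{j=1}^n(\omega^0_j)^{e-b-1}u_j^{b+1}=\sum_{i=1}^\rho\sum_{s=1}^bf_{i,s}(u)\,g_{i,b+1-s}(u).$$
The right side involves $2\rho b$ forms of positive degree. If $2\rho b<n$, they have a common zero $u\in\mathbb C^n\setminus\{0\}$, and the gradient of the right side vanishes at $u$. The gradient of the left side vanishes only at $0$, a contradiction.

**Part (ii).** We use three standard facts on an irreducible complex projective variety of dimension $m$ [9, Chapters 3, 12 and 14]. Let $H$ be a base-point-free divisor class.

- **(a)** A vector bundle with a nowhere vanishing section has zero top Chern class.
- **(b)** If a bundle $\mathcal V$ is generated by its global sections, then $0\le c_i(\mathcal V)H^{m-i}\le c_1(\mathcal V)^iH^{m-i}$. Indeed, Pieri's rule writes $c_i$ and $c_1^i-c_i$ as nonnegative combinations of Schur classes, and these are nonnegative for such bundles (see also [10, 12]).
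- **(c)** The product of an effective Cartier divisor with $m-1$ base-point-free classes is nonnegative.

Suppose that $n\ge2\rho$. Let $Z\subset\mathbb P^n$ be the closure of the irreducible component through $\omega^0$ of the complex zero set of the $f_i$. Its dimension is $m=n-\rho\ge\rho$. Using a new coordinate $\omega_\infty$, homogenize each $f_i$ to a form $\hat f_i$ of degree $b$, and set $\hat T=\sum_j\omega_j^e-\tau\omega_\infty^e$.

The gradients $\nabla\hat f_i\in\mathbb C^{n+1}$ are independent on a dense Zariski open subset of $Z$. By (7), their span contains $\nabla\hat T$ at the points of $Z$ near $\omega^0$. By irreducibility, it does so on the whole subset.

This span defines a map from the subset to the Grassmannian of $\rho$-planes in $\mathbb C^{n+1}$. Let $\tilde Z$ be the closure of its graph. Let $\mathcal N$ be the pullback to $\tilde Z$ of the tautological subbundle, and $H$ the pullback of the hyperplane class of $\mathbb P^n$. The dual bundle $\mathcal N^\vee$ is generated by its global sections. Put
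$$\sigma=c_1(\mathcal N^\vee),\qquad d_i=c_i(\mathcal N^\vee)H^{m-i},$$
so that $d_0=\deg Z>0$.

By density, $\nabla\hat T$ is a section of $\mathcal N\otimes\mathcal O(e-1)$ on all of $\tilde Z$. It vanishes nowhere because $\tau\ne0$. Fact (a), multiplied by $H^{m-\rho}$, gives
$$\sum_{i=0}^\rho(-1)^i(e-1)^{\rho-i}d_i=0. \tag{8}$$

Similarly, $\nabla\hat f_1\wedge\dots\wedge\nabla\hat f_\rho$ is a nonzero section of $\det\mathcal N\otimes\mathcal O(\rho(b-1))$. Thus $\rho(b-1)H-\sigma$ is effective, and (c) gives
$$\sigma^iH^{m-i}\le\rho(b-1)\,\sigma^{i-1}H^{m-i+1}\qquad(1\le i\le m).$$
With (b), we get $0\le d_i\le(\rho(b-1))^id_0$. Since $e>2\rho b$, it follows that $d_i\le2^{-i}(e-1)^id_0$. The term $i=0$ of (8) then exceeds the sum of the absolute values of the others, a contradiction. ∎

### A.5 Proof of Theorem 3.6

In this proof, $\mathbf e$ is the first basis vector, and $O(3)$ denotes terms of order at least three in the parameters.

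**The lower levels.** Let $M_{K+1}=0$ and $M_j=2M_{j+1}+2p_j$, so that $M_2=\kappa-p_1$. For $j=K+1,\dots,2$, we construct objectives $G_j^\omega,\dots,G_K^\omega$ and a function $\Phi^\omega$. They depend on $(x_j,\dots,x_K)$, are affine in $\omega\in\mathbb R^{M_j}$, and have two properties for small $\omega$:

- all their reduced objectives are strongly convex;
- the value $P(\omega)$ of $\Phi^\omega$ at the solution is smooth, and $P(\omega)=\frac12\langle Q\omega,\omega\rangle+O(3)$ with $Q$ symmetric and invertible.

For $j=K+1$, take $\Phi=0$. Given the construction for $j+1$, write $y=x_j$ and introduce parameters $(\omega,\omega',\alpha,\beta)\in\mathbb R^{M_j}$, with $\alpha,\beta\in\mathbb R^{p_j}$. In the levels below $j$, replace $\omega$ by $\omega(y)=\omega+\omega'\sin\langle\mathbf e,y\rangle$, which is small uniformly in $y$. Set
$$G_j=\tfrac12\|y\|^2-\langle\alpha,y\rangle+\Phi^{\omega(y)},\qquad\Phi^{\rm new}=\langle\beta,y\rangle+\langle\mathbf e,\alpha-y\rangle.$$
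The reduced objective of level $j$ is $\frac12\|y\|^2-\langle\alpha,y\rangle+P(\omega(y))$. For small parameters it is strongly convex, with minimizer
$$y=\alpha-\langle Q\omega,\omega'\rangle\mathbf e+O(3).$$
Hence $P^{\rm new}=\langle\alpha,\beta\rangle+\langle Q\omega,\omega'\rangle+O(3)$, whose Hessian at $0$ is invertible.

**The top level.** Take the construction for $j=2$, write $x=x_1$, and let $(\omega,\zeta)\in\mathbb R^{M_2}\times\mathbb R^{p_1}=\mathbb R^\kappa$. In the lower levels, replace $\omega$ by $\omega(x)=\omega+Q^{-1}\omega\,\sin\langle\mathbf e,x\rangle$. Set $G_1=\frac12\|x\|^2+\langle\zeta,x\rangle+\Phi^{\omega(x)}$. All objectives are affine in $(\omega,\zeta)$, and
$$h(x)=\tfrac12\|x\|^2+\langle\zeta,x\rangle+P(\omega(x)),\qquad\nabla h(0)=\zeta+\big(\|\omega\|^2+O(\|\omega\|^3)\big)\mathbf e.$$
Choose $\eta\le1$ so small that, on the ball of radius $\eta$, Assumption 3.1 holds, $\frac12I\preceq\nabla^2h\preceq2I$, and the coefficient of $\mathbf e$ above is at least $\frac12\|\omega\|^2$. If $\|(\omega,\zeta)\|=\eta$ and $\langle\mathbf e,\zeta\rangle\ge0$, then
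$$\|\nabla h(0)\|^2\ge\|\zeta\|^2+\tfrac14\|\omega\|^4\ge\tfrac14\eta^4. \tag{9}$$

**Two problems with the same zero.** Suppose that the scheme has a zero $\theta$ for the parameter $0$, and put $\hat x=\pi(\theta)$. For this parameter, $\nabla h(\hat x)=\hat x$. Taking $c=\eta^2/6$, we are done unless $\|\hat x\|<c$.

The map $(\omega,\zeta)\mapsto\bar D(\theta;\omega,\zeta)$ is linear from $\mathbb R^\kappa$ to $\mathbb R^k$, and $k<\kappa$. Its kernel thus contains a vector of norm $\eta$ with $\langle\mathbf e,\zeta\rangle\ge0$. For this parameter, $\theta$ is still a zero, and (9) gives $\|\nabla h(\hat x)\|\ge\eta^2/2-2c=c$. ∎

### A.6 Proof of Theorem 3.7

Put $A=\log_2(8k)$ and $B=\log_2(2b)$. We choose $r$ and $q$, and hence $n=2^{r-1}$ and $e=2^q$, as follows.

- If $B\le A$, take $q=\lfloor\log_2b\rfloor+1\le B$ and $r=\lfloor\log_2(2kb)\rfloor+2\le A+B$. Then $e>b$ and $n>2kb$.
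- If $A<B$, take $r=\lfloor\log_2(2k)\rfloor+2\le A$ and $q=\lfloor\log_2(2kb)\rfloor+1\le A+B$. Then $e>2kb$ and $n>2k$.

Suppose that $K\ge2rq+1$. Lemmas 3.3 and 3.4 then give $\rho\le k$ polynomials that satisfy the hypotheses of Lemma 3.5. This contradicts part (i) in the first case and part (ii) in the second. Therefore
$$K\le2rq\le2\min(A,B)\,(A+B).$$
The right side is at most $4AB$, and also at most $(A+B)^2=\big(\log_2(16kb)\big)^2$. Both claims follow. ∎

### A.7 Proof of Theorem 3.8

#### A.7.1 The stored variables

Let block $a$ consist of the levels $\ell+1,\dots,\ell'$, and put $B_a=A_\ell$. Expanding in the $\varepsilon_i$ of this block identifies $(X_{\ell+1},\dots,X_{\ell'})$ with a vector in $B_a^{N_a}$, where $N_a<2^{r+1}p$. The same holds for $(E_{\ell+1},\dots,E_{\ell'})$.

The heavy monomials span a proper ideal $I_a$ of $B_a$, and the light monomials form a basis of $B_a/I_a$. Summing over the monomials $\mu$ of $B_a$ and using (4), the number of light monomials is at most
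$$\sum_\mu2^{r(1-\nu_a(\mu))}\le2^r\prod_{j\ge0}\big(1+2^{-2^j}\big)^r=4^r.$$

For block $a$ we store a vector $\bar U_a\in B_a^{N_a}$ and, if $a\ge2$, a matrix $\bar S_a\in B_a^{N_a\times N_a}$. Both involve only light monomials. The number of real variables is at most
$$\sum_a4^rN_a(N_a+1)\le4qp^2\,16^r.$$
Let $\bar X$ be the point formed by $\bar U_1,\dots,\bar U_q$, and let $\bar x$ be its real part. The readout is $\bar x_1$.

An *expression* is a polynomial in the stored variables and in finitely many partial derivatives of $G_1,\dots,G_K$ at $\bar x$. Its *degree* is its degree in these derivatives. An expression of degree at most $b$ has an unbiased estimator from $b$ samples, smooth in the stored variables: in each monomial, use a different sample for each derivative. It therefore suffices to construct exact directions that are expressions of degree at most $16^q$.

#### A.7.2 The directions

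We define the directions of block $a$ for $a=q,\dots,1$. For $a\ge2$ we also define a formal power series $Y_a(t)$, which is meant to solve the levels $l>\ell$ when the upper levels equal $\bar X_{\le\ell}+t$. Here $t$ has one formal variable for each coordinate of $x_{\le\ell}$. The component of $Y_a$ at level $l$ lies in $A_l[[t]]^{p_l}$, has constant term $\bar x_l$, and has expressions as coefficients. We start from the empty series $Y_{q+1}$.

Given $Y_{a+1}$, let $s$ be a vector of $N_a$ new formal variables, and set
$$X_{\le\ell'}(t,s)=(\bar X_{\le\ell}+t,\ \bar U_a+s),\qquad X_{>\ell'}(t,s)=Y_{a+1}\big(X_{\le\ell'}(t,s)-\bar X_{\le\ell'}\big).$$
Using Taylor series at $\bar x$, define
$$F(t,s)=(E_{\ell+1},\dots,E_{\ell'})\big(X(t,s)\big)\in B_a[[t,s]]^{N_a}.$$
The **directions of block $a$** are the light coefficients of
$$F(0,0)\qquad\text{and, if }a\ge2,\qquad\bar S_a\,\partial_sF(0,0)-\mathrm{Id}. \tag{10}$$
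There are as many directions as stored variables.

For $a\ge2$, let $\Psi(t,s)$ be the series $s-\bar S_aF(t,s)$ from which we delete the terms with monomial $\mu$ or $\mu s_i$, for every light $\mu$. Each remaining monomial is divisible by a heavy monomial, is divisible by some $t_i$, or has degree at least two in $s$.

Let $\mathfrak a$ be the ideal of $B_a[[t]]$ generated by $I_a$ and $t$. The map $s\mapsto\Psi(t,s)$ preserves the vectors with entries in $\mathfrak a$. If two such vectors agree modulo $\mathfrak a^j$, their images agree modulo $\mathfrak a^{j+1}$. The map therefore has a unique fixed point $s(t)$ with entries in $\mathfrak a$, obtained by iteration from $0$. We set
$$Y_a(t)=X_{>\ell}\big(t,s(t)\big).$$

#### A.7.3 Bounds on the degrees

Extend $\nu_a$ by giving weight $1$ to every formal variable. By (4), we have $\nu_{a+1}\le2\nu_a$, and the product of all $\varepsilon_i$ with $i>\ell$ has $\nu_a$-weight less than $1$.

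Call a series *$(\lambda,a)$-bounded* if the coefficient of each monomial $\mu$ in the $\varepsilon_i$ and the formal variables is an expression of degree at most $\lambda\nu_a(\mu)$. Such series are closed under sums and products. Put $\lambda_a=14^{q-a}$. We show by downward induction that $Y_a$ is $(7\lambda_a,a)$-bounded.

Write $\lambda=\lambda_a$ and $\nu=\nu_a$. By induction, $Y_{a+1}$ is $(\lambda/2,a+1)$-bounded, hence $(\lambda,a)$-bounded. Its arguments are replaced by sums of monomials of weight at least $1$ with coefficient $1$, so $X(t,s)$ is $(\lambda,a)$-bounded.

Each term of the Taylor series of $\nabla\mathcal G(X(t,s))$ contains one further derivative of an objective. To form $F$, we then extract the coefficient of a monomial in the $\varepsilon_i$ with $i>\ell$, which has weight less than $1$. The coefficient of $\mu$ in $F$, and hence in $\Psi$, thus has degree at most
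$$1+\lambda(\nu(\mu)+1)\le\lambda(\nu(\mu)+2). \tag{11}$$
The directions (10) involve only monomials of weight less than $2$. Their degree is at most $4\lambda\le4\cdot14^{q-1}\le16^q$, as required.

It remains to bound $Y_a$. Expanding the fixed-point iteration writes the coefficient of $\mu$ in $s(t)$ as a sum over rooted trees. Each vertex $v$ carries a term of $\Psi$ with monomial $\mu_vs^{\beta_v}$, where $\mu_v$ does not involve $s$, and has $|\beta_v|$ children. The product of the $\mu_v$ is $\mu$.

By the definition of $\Psi$, a vertex with at most one child has $\nu(\mu_v)\ge1$. There are thus at most $\nu(\mu)$ such vertices. The vertices with two or more children are fewer than the leaves, so the tree has $V\le2\nu(\mu)$ vertices. By (11) and $\sum_v|\beta_v|=V-1$, its contribution has degree at most
$$\lambda\sum_v\big(\nu(\mu_v)+|\beta_v|+2\big)=\lambda\big(\nu(\mu)+3V-1\big)\le7\lambda\nu(\mu)-\lambda.$$

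Now substitute $s(t)$ into a term of $X(t,s)$ with monomial $\mu_0s^\beta$. The coefficient of this term has degree at most $\lambda\nu(\mu_0)+\lambda|\beta|$. Each of the $|\beta|$ substituted factors brings a term $-\lambda$ from the last bound, and these cancel $\lambda|\beta|$. Hence $Y_a$ is $(7\lambda,a)$-bounded.

#### A.7.4 Putting it all together

We prove the following claim for $a=q+1,\dots,2$.

**Claim.** *Fix arbitrary values for the stored variables of the blocks above $a$. As functions of the remaining stored variables, the directions of blocks $a,\dots,q$ have exactly one zero, and it is nondegenerate. At this zero,*
$$E_{>\ell}\big(\bar X_{\le\ell}+t,\ Y_a(t)\big)=0. \tag{12}$$

The claim is empty for $a=q+1$. Assume it for $a+1$, where $a\ge1$. For each value of $\bar U_a$, set the stored variables of the lower blocks to their unique zero.

Substituting $X_{\le\ell'}(t,s)-\bar X_{\le\ell'}$ for the formal variables in (12) involves no $\varepsilon_i$ with $i>\ell'$. It therefore commutes with the coefficient extractions in $E_{>\ell'}$, and
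$$E_{>\ell'}\big(X(t,s)\big)=0. \tag{13}$$

Let $R(U)$ be the value of $(E_{\ell+1},\dots,E_{\ell'})$ when the upper levels equal $\bar X_{\le\ell}$, block $a$ equals $U$, and the lower levels solve $E_{>\ell'}=0$. By Lemma A.1, applied to (13) and to its derivative in $s$,
$$F(0,0)=R(\bar U_a),\qquad\partial_sF(0,0)=R'(\bar U_a).$$
Here $R'$ is the Schur complement of the Jacobian of $E_{>\ell'}$ in that of $E_{>\ell}$.

Suppose that $a\ge2$. The directions (10) vanish exactly when
$$R(\bar U_a)\equiv0\quad\text{and}\quad\bar S_aR'(\bar U_a)\equiv\mathrm{Id}\pmod{I_a}. \tag{14}$$
Apply Lemma A.1 to $(\ell,I_a)$ and to $(\ell',I_aA_{\ell'})$. It shows that the first equation has exactly one solution $\bar U_a$, and that $R'(\bar U_a)$ is invertible modulo $I_a$. The second equation then determines $\bar S_a$.

The Jacobian of (14) in $(\bar U_a,\bar S_a)$ is block triangular. Its diagonal blocks are left and right multiplication by $R'(\bar U_a)$ over $B_a/I_a$, so it is invertible. By the induction hypothesis and the Schur complement formula, the zero of blocks $a,\dots,q$ is nondegenerate.

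At this zero, (14) shows that all the terms deleted in the definition of $\Psi$ vanish. The fixed-point equation then reads $\bar S_aF(t,s(t))=0$. The real part of $\bar S_a$ is invertible by (14), so $F(t,s(t))=0$. The substitution $s=s(t)$ involves no $\varepsilon_i$ with $i>\ell$, so it commutes with the coefficient extractions in $E_{>\ell}$. Together with (13), this gives (12) and proves the claim.

Finally, take $a=1$. Then $B_1=\mathbb R$ and $I_1=0$, so the remaining directions are exactly $R(\bar U_1)$. The block scheme and the linear scheme (3) thus reduce to the same system in $\bar U_1$, in both cases by eliminating uniquely determined variables with an invertible Jacobian. Their zeros correspond one to one, with the same readout, and the correspondence preserves nondegeneracy. By Proposition 2.2, the block scheme is exact. ∎
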